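\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cN{\mathcal{N}}
\def\hS{\widehat S}

\title{Counting the Mistakes in Gaussian Top-$K$ Lists\\ with Unadjusted Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank verification uses unadjusted pairwise tests to certify that the $K$ largest observations have the $K$ largest means. If a single comparison is too close to call, it certifies nothing. We show that the same tests still bound the number of mistakes. Let $M_K$ be the largest number of disjoint pairs, each with one item inside the observed top $K$ and one outside, that are not significantly different at level $\alpha\le 0.05$. For independent Gaussians with arbitrary variances, known or estimated from normal samples, the list has at most $2M_K$ wrong entries with probability at least $1-\alpha$. With probability at least $1-\alpha-10\alpha^2$, every top-$K$ list simultaneously has at most $4\max_{k\le K}M_k$ wrong entries. This bounds the false discovery proportion of a list whose length is chosen from the data, whatever the number of items. For fixed $K$, the first bound extends to any known covariance if the level is divided by a constant. Finally, with known covariance and at every mean vector, $M_K$ is at most a constant times the 90th percentile of the true number of mistakes at a constant fraction of the sample size.
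\end{abstract}

\section{Introduction}

Many analyses end with a shortlist: the most promising genes, the most important features of a model, the best performers on a benchmark. The list is formed from noisy estimates, so some of its entries may not belong. A long list is rarely perfect, and its user mostly needs to know how many entries could be wrong.

Formally, we observe independent $X_i\sim\cN(\mu_i,\sigma_i^2)$ with $\sigma_i>0$, for $i=1,\ldots,d$. For the analysis, label the items so that
$$\mu_1\ge\mu_2\ge\cdots\ge\mu_d,$$
breaking ties in any fixed way. The procedures do not use this labeling. Write $X_{(1)}>\cdots>X_{(d)}$ for the order statistics. Given $1\le K<d$, call items $1,\ldots,K$ the \emph{members} and the rest \emph{outsiders}. The set $\hS_K$ of the $K$ largest observations is \emph{selected}, and a selected outsider is an \emph{intruder}. Our target is the number of intruders,
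$$\ell_K=\big|\hS_K\setminus\{1,\ldots,K\}\big|.$$
This is also the number of unselected members, and $\ell_K/K$ is the false discovery proportion of the list.

Rank verification tests the claim $\ell_K=0$. For $K=1$ and equal variances, \citet{GM} showed that an ordinary two-sided test between the top two observations suffices, however large $d$ is. \citet{HF} extended this to a class of exponential families. \citet{GFH} treated unequal variances, and gave procedures for the top-$K$ set and for the order of the leading ranks. \citet{Sood} allowed any known covariance. He also showed that, for independent data, these selective tests reduce to asking that all the relevant two-sided $z$-tests reject.

These methods succeed completely or not at all. Suppose 100 of 1000 items are selected, and the only doubtful comparison across the cut is between places 100 and 101. The set test is then silent. It is equally silent if one very noisy item cannot be distinguished from anything. \citet{GFH} note this all-or-nothing behavior. They ask for false discovery control, for methods with unknown variances, and for an account of power as $d$ grows.

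Other tools give partial answers. Simultaneous confidence sets for ranks \citep{AGZ,MRSW} imply a bound on $\ell_K$, but their critical values grow like $\sqrt{\log d}$. Empirical Bayes methods estimate $\ell_K$ under a model for the means \citep{GK}. There are also confidence bounds on the number of false discoveries \citep{GS,KR} and on the number of parameters of each sign \citep{HS}. Those start from a valid p-value for each item. Here an item's status depends on an unknown threshold, the $K$th largest mean, and the selection depends on all of the data.

We show that the unadjusted tests of rank verification already bound $\ell_K$. Call a pair of items \emph{unresolved} if its two-sided level-$\alpha$ test does not reject, and define
\begin{equation}\label{eq:M}
M_K=\text{the largest number of disjoint unresolved pairs $(i,j)$ with $i\in\hS_K$ and $j\notin\hS_K$.}
\end{equation}
This is a maximum bipartite matching, so it is easy to compute. In both examples above $M_K=1$, because one item can occupy only one pair. Our first theorem then certifies, with 95\% confidence, that at least 98 of the 100 entries are correct.

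Section~\ref{sec:fixed} proves the bound $\ell_K\le 2M_K$ for $\alpha\le0.05$, with no change to the level or the critical value. Section~\ref{sec:methods} gives a bound that holds for all $K$ at once, a sharper bound for crowded lists, and a fixed-$K$ bound for any known covariance. The two procedures of \citet{GFH} are the cases in which Theorems~\ref{thm:fixed} and~\ref{thm:all} return zero. Section~\ref{sec:power} studies power. To our knowledge, these are the first finite-sample bounds on $\ell_K$ that remain informative when verification fails and whose critical values do not grow with $d$.

\section{Bounding the Mistakes}\label{sec:fixed}

\subsection{Theorem Statement}

We treat known and estimated variances together. Suppose each item has a \emph{margin} $h_i\ge0$. The margins are independent of each other and of $X$, and satisfy
\begin{equation}\label{eq:margin}
\P(|X_i-\mu_i|>h_i)\le\alpha .
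\end{equation}
The pair $(i,j)$ is \emph{resolved} when
$$|X_i-X_j|>h_{ij}:=\sqrt{h_i^2+h_j^2}.$$
With known variances take $h_i=z\sigma_i$, where $z=\Phi^{-1}(1-\alpha/2)$. This gives the usual two-sided $z$-test. If $X_i$ is the mean of a normal sample of size $n_i\ge2$ with sample standard deviation $s_i$, take $h_i=t_{n_i-1,1-\alpha/2}\,s_i/\sqrt{n_i}$. This gives the two-sample test of \citet{Banerjee}.

\begin{theorem}\label{thm:fixed}
Let $X_i\sim\cN(\mu_i,\sigma_i^2)$ independently, with margins as above, and let $\alpha\le0.05$. Fix $K$. With probability at least $1-\alpha$, both of the following hold:
\begin{enumerate}
\item[(i)] $\ell_K\le 2M_K$;
\item[(ii)] if $M_K=0$, then $\min_{i\in\hS_K}\mu_i>\max_{j\notin\hS_K}\mu_j$.
\end{enumerate}
\end{theorem}

For known variances, (ii) alone is the guarantee of \citet{GFH} and \citet{Sood}. It can fail with probability arbitrarily close to $\alpha$: take $\mu_K=\mu_{K+1}$ and move the other means far away. So (ii) already uses the whole error budget in the worst case, and (i) is added at no cost.

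\subsection{Proof of Theorem \ref{thm:fixed}}

Let $v_{ij}^2=\Var(X_i-X_j)$, and let $Z,Z'$ be standard normals independent of everything else. The normal hazard rate is increasing. Hence for $Y\sim\cN(\nu,\sigma^2)$,
\begin{equation}\label{eq:overshoot}
\P(Y>t+w\mid Y>t)\le\P(\sigma|Z|>w)\qquad\text{for all }t\ge\nu,\ w\ge0 .
\end{equation}

\begin{lemma}\label{lem:basic}
For $i\ne j$ and any constant $t$:
\begin{enumerate}
\item[(a)] $\P(v_{ij}|Z|>h_{ij})\le\alpha$.
\item[(b)] If $\mu_i\le t$, then $\P(X_i>t+h_i\mid X_i>t)\le\alpha$. If $\mu_j\ge t$, then $\P(X_j<t-h_j\mid X_j<t)\le\alpha$.
\item[(c)] If $\mu_i\le t\le\mu_j$, then $\P(X_i-X_j>h_{ij}\mid X_i>t>X_j)\le2\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $x\mapsto\P(Z^2>x)$ is convex, and $h_{ij}^2/v_{ij}^2$ is a fixed convex combination of $h_i^2/\sigma_i^2$ and $h_j^2/\sigma_j^2$. So (a), which is Banerjee's inequality, follows from \eqref{eq:margin}. Part (b) follows from \eqref{eq:margin} and \eqref{eq:overshoot}. In (c), the two overshoots beyond $t$ are independent. By \eqref{eq:overshoot}, their sum is stochastically at most
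$$\sigma_i|Z|+\sigma_j|Z'|=\max\big(|\sigma_iZ+\sigma_jZ'|,\ |\sigma_iZ-\sigma_jZ'|\big).$$
Apply (a) to each term of the maximum.
\end{proof}

The next lemma is the selective argument of \citet{HF}, \citet{GFH} and \citet{Sood}, written so as to allow random margins.

\begin{lemma}\label{lem:cell}
Let $P$ be a fixed set of ordered pairs, containing a pair $(i,j)$ with $\mu_i\le\mu_j$. Let $A$ be the event that $X_k>X_l$ for all $(k,l)\in P$. Then
$$\P(A,\text{ and every pair in $P$ is resolved})\le\alpha\,\P(A).$$
\end{lemma}

\begin{proof}
Let $D=(X_i-X_j)/v_{ij}$, which has unit variance and mean at most zero. Condition on the residual $X-\Cov(X,D)D$, which is independent of $D$. Then $A$ is either empty or an interval $\{a<D<b\}$ with $a\ge0$. The lower endpoint comes from a pair $(k,l)\in P$ determined by the residual. For this pair, $(X_k-X_l)/v_{kl}=\rho(D-a)$ with a correlation $\rho\in(0,1]$. If the pair is resolved, then $D-a>h_{kl}/v_{kl}$. Truncation at $b$ only makes this less likely. By \eqref{eq:overshoot} and Lemma~\ref{lem:basic}(a), its probability given $A$ and the residual is at most $\alpha$.
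\end{proof}

We now drop the subscript $K$. When $\ell\le1$, the theorem can fail only if $M=0$ and some selected mean is at most some unselected mean. Apply Lemma~\ref{lem:cell} to each such event $\{\hS=S\}$ and sum. This bounds the probability of failing with $\ell\le1$ by $\alpha\P(\ell\le1)$. When $\ell\ge2$, a failure of (ii) is also a failure of (i). It remains to prove
\begin{equation}\label{eq:goal}
\P(\ell>2M,\ \ell\ge2)\le\alpha\,\P(\ell\ge2).
\end{equation}

Put $m=\mu_K$, so members have means at least $m$ and outsiders have means at most $m$. We prove \eqref{eq:goal} conditionally on which observations exceed $m$. We may assume that at least $K$ of them do. Otherwise negate the data, replace $K$ by $d-K$, and exchange members with outsiders; this preserves $\ell$ and $M$.

\paragraph{A rising threshold.} For $t\ge m$ define
$$e(t)=\#\{i:X_i>t\}-K,\qquad q(t)=\#\{\text{members } j: X_j\le t\}.$$
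Suppose $e(t)\ge0$. Then the items above $t$ are the $K$ selected items and $e(t)$ unselected ones, and exactly $q(t)+e(t)$ of them are outsiders. Therefore
\begin{equation}\label{eq:sandwich}
q(t)\le\ell\le q(t)+e(t).
\end{equation}
Let $\tau$ be the first $t\ge m$ at which $e(t)=0$ or $e(t)<q(t)$. Write $e=e(\tau)$ and $q=q(\tau)$. Each time $t$ passes an observation, $e(t)$ falls by one and $q(t)$ rises by at most one. So $e\ge0$, and
\begin{equation}\label{eq:late}
\tau>m\quad\Longrightarrow\quad q\le e+2 .
\end{equation}
If $q\le1$, then $e=0$ and $\ell=q$. Thus $\ell\ge2$ exactly when $q\ge2$, and in that case $e\le q-1$. Assume $q\ge2$ from here on.

\paragraph{The case $\tau>m$.} Condition on the set $R=\{i:X_i\le\tau\}$ and on the values $X_R$. These determine $\tau=\max_{i\in R}X_i$, $q$ and $e$. The stopping rule uses nothing about the other observations except that they exceed $\tau$. Those observations are therefore conditionally independent, with their original laws truncated to $(\tau,\infty)$.

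Let $F$ count the outsiders with $X_i>\tau+h_i$. By Lemma~\ref{lem:basic}(b), it is a sum of $q+e$ independent indicators, each with probability at most $\alpha$. There are $e+1$ unselected items at or above $\tau$. An intruder with $X_i\le\tau+h_i$ is unresolved against every one of them, so
$$M\ge\min(\ell-F,\ e+1).$$
By \eqref{eq:sandwich} and \eqref{eq:late}, $2(e+1)\ge q+e\ge\ell$. Hence $\ell>2M$ implies $F>\ell/2\ge q/2$.

\paragraph{The case $\tau=m$.} This event, along with $q$ and $e$, depends only on which observations exceed $m$. Condition on nothing more, so that all observations are independent and truncated at $m$. Pair the $q$ members below $m$ with $q$ of the $q+e$ outsiders above $m$, in order of their labels. Let $F$ count the resolved pairs among these, plus the unpaired outsiders with $X_i>m+h_i$. By Lemma~\ref{lem:basic}, $F$ is a sum of independent indicators, $q$ with probability at most $2\alpha$ and $e$ with probability at most $\alpha$.

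Match each paired intruder to its partner, which is unselected. Match the unpaired intruders, of which there are at most $e$, to distinct unselected items above $m$. At most $F$ of these $\ell$ disjoint pairs are resolved. So $M\ge\ell-F$, and again $\ell>2M$ implies $F>\ell/2\ge q/2$.

\paragraph{Conclusion.} Appendix~\ref{apx:tails} checks that $\P(F>q/2)\le\alpha$ in every case but one: $\tau=m$, $q=3$, $e=2$. In that case $3\le\ell\le5$. If $\ell\le4$, failure requires $M\le1$. Two unselected items lie above $m$, so at most one intruder can have $X_i\le m+h_i$. At least two of the five outsiders above $m$ must then have $X_i>m+h_i$, which has probability at most $10\alpha^2$. If $\ell=5$, failure requires $F\ge3$, which has probability at most $38\alpha^3$ by Appendix~\ref{apx:tails}. Since $10\alpha^2+38\alpha^3\le\alpha$, this proves \eqref{eq:goal}. \hfill$\square$

\paragraph{Commentary.} The usual selective argument conditions on $\hS_K$. That can show that the intruders are close to the best unselected item, but a single item supplies only one pair. The threshold $\tau$ stops below the cut. It is low enough to leave many distinct partners above it, and high enough to determine $\ell$ within a factor of two. Revealing the data up to a stopping threshold is familiar from martingale proofs of false discovery rate control \citep{STS}. The factor 2 in (i) cannot be replaced by 1 (Appendix~\ref{apx:examples}).

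\section{Further Top-$K$ Methods}\label{sec:methods}

The remaining proofs use the following description of $\ell_K$.

\begin{lemma}\label{lem:swap}
$\ell_K$ is the largest $n$ such that some $n$ outsiders all lie above some $n$ members. In particular, lowering an outsider's observation cannot increase $\ell_K$.
\end{lemma}

\begin{proof}
The $\ell_K$ intruders lie above the $\ell_K$ unselected members. Conversely, suppose $n$ outsiders lie above $n$ members. Then either all of those outsiders are selected, or none of those members is. In both cases $\ell_K\ge n$.
\end{proof}

\subsection{Every $K$ at Once}\label{sec:all}

The length of a list is often chosen after seeing the data. The ordered-ranking procedure of \citet{GFH} permits this, but it stops at the first unresolved comparison. The next theorem allows one to continue to the end of the ranking. Write $\overline M_K=\max_{k\le K}M_k$.

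\begin{theorem}\label{thm:all}
Let $X_i\sim\cN(\mu_i,\sigma_i^2)$ independently, with margins as in Section~\ref{sec:fixed}, and let $\alpha\le0.05$. With probability at least $1-\alpha-10\alpha^2$, the following hold for all $K=1,\ldots,d-1$ simultaneously:
\begin{enumerate}
\item[(i)] $\ell_K\le4\overline M_K$;
\item[(ii)] if $\overline M_K=0$, then each of the first $K$ observed items has a strictly larger mean than every item placed below it.
\end{enumerate}
\end{theorem}

\begin{proof}
We bound the probability of a failure with $\overline M_K=s$, separately for each integer $s\ge0$.

For $s=0$, we follow \citet{HF}. Find the first place whose occupant does not have a strictly larger mean than every item below it. Partition according to the sequence of items up to and including that place. Each part is an event $A$ as in Lemma~\ref{lem:cell}, where $P$ pairs each item of the sequence with every item below it. A failure with $\overline M_K=0$ requires all of these pairs to be resolved. Summing over the parts bounds its probability by $\alpha$.

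Now let $s\ge1$. Put $L=3s+1$, and let $T$ be the first $k$ with $\ell_k=L$. We have $\ell_0=0$ and $|\ell_{k+1}-\ell_k|\le1$. So $\ell_K>4s$ implies $T+s\le K$, and it suffices to show
\begin{equation}\label{eq:level}
\P\big(T<\infty,\ \overline M_{T+s}\le s\big)\le\varepsilon_s:=\binom{3s+1}{s+1}\alpha^{s+1}.
\end{equation}

Fix $k$ and a set $S$ of size $k$ containing exactly $L$ items with labels above $k$. Let $I$ be the set of these intruders, let $J=\{1,\ldots,k\}\setminus S$, and put $m=\mu_k$. Note that $L\le k\le d-L$. On $\{\hS_k=S\}$, the event $\{T=k\}$ is
$$G=\{\ell_{k'}<L\text{ for all }k'<k\}.$$
There it does not depend on the unselected values. The items of $I$ are outsiders for every $k'\le k$, so by Lemma~\ref{lem:swap}, $G$ is decreasing in $X_I$. We will use the inequality of \citet{Harris}: for independent real random variables, conditioning on a decreasing event cannot raise the probability of an increasing event \citep[see also][]{EPW}.

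Let $a=\min_{i\in S}X_i$ and $b=\max_{j\notin S}X_j$. Split $\{\hS_k=S\}=\{a>b\}$ into three cases.

\smallskip\noindent\emph{Case 1: $b\ge m$.} Condition on this case and on all observations outside $I$. The variables $X_I$ are independent and truncated to $(b,\infty)$. Let $F$ count the $i\in I$ with $X_i>b+h_i$. By Lemma~\ref{lem:basic}(b) and a union bound, $\P(F\ge s+1)\le\varepsilon_s$. Given the margins, this event is increasing in $X_I$, and $G$ does not involve the margins. So the bound also holds given $G$.

Suppose $F\le s$. Then at least $2s+1$ intruders satisfy $X_i\le b+h_i$, and at least $s+1$ of them are in the first $k-s$ places. The $s+1$ items in places $k-s+1,\ldots,k+1$ have values at least $b$, so each is unresolved against each of those intruders. Hence $M_{k-s}\ge s+1$.

\smallskip\noindent\emph{Case 2: $a\le m$.} Condition on this case and on all observations outside $J$, which determine whether $G$ occurs. The variables $X_J$ are independent and truncated to $(-\infty,a)$. Except with probability at most $\varepsilon_s$, at least $2s+1$ of them satisfy $X_j\ge a-h_j$. At least $s+1$ of those lie below place $k+s$, and each is unresolved against the items in places $k,\ldots,k+s$. Hence $M_{k+s}\ge s+1$.

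\smallskip\noindent\emph{Case 3: $b<m<a$.} Condition on this case and on all observations outside $I\cup J$. The remaining variables are independent, with $X_I$ truncated to $(m,\infty)$ and $X_J$ to $(-\infty,m)$. Pair $I$ with $J$ in order of their labels, and let $F$ count the resolved pairs, so that $M_k\ge L-F$. By Lemma~\ref{lem:basic}(c),
$$\P(F\ge2s+1)\le\binom{3s+1}{s}(2\alpha)^{2s+1}\le\varepsilon_s\cdot 2(4\alpha)^s\le\varepsilon_s .$$
Given $X_J$ and the margins, neither of which affects $G$, the count $F$ is increasing in $X_I$. So the bound also holds given $G$. If $F\le2s$, then $M_k\ge s+1$.

\smallskip
The events $\{T=k,\ \hS_k=S\}$ are disjoint, so summing over $k$ and $S$ proves \eqref{eq:level}. Finally, $\varepsilon_1=6\alpha^2$ and
$$\frac{\varepsilon_{s+1}}{\varepsilon_s}=\frac{3\alpha}{2}\cdot\frac{9s^2+18s+8}{2s^2+5s+2}\le\frac{27\alpha}{4}.$$
Therefore $\sum_{s\ge1}\varepsilon_s\le6\alpha^2/(1-27\alpha/4)\le10\alpha^2$.
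\end{proof}

The union bound runs over the sizes of the errors and never over their locations, which is why $d$ does not appear. Taking $\alpha=0.036$ gives overall confidence above 95\%. With known variances, this moves the critical value from $1.96$ to $2.10$.

\bigskip
\noindent\textbf{Procedure 1.} Choose any list length $\widehat K$, using the data freely. Report $\hS_{\widehat K}$ together with the bound $4\overline M_{\widehat K}/\widehat K$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:all}, the false discovery proportion $\ell_{\widehat K}/\widehat K$ exceeds the reported bound with probability at most $\alpha+10\alpha^2$.
\end{corollary}

This follows at once from (i). For example, one may report the longest list of at most 500 items whose bound is below 10\%, if there is one. Appendix~\ref{apx:examples} shows that Theorem~\ref{thm:all} needs the running maximum, and that it fails under general correlation.

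\subsection{Crowded Lists}\label{sec:crowded}

When many items lie near the cut, it pays to count them in a narrower window. The idea comes from estimating the number of true nulls by the number of large p-values \citep{SS}. It has been combined with conditioning at a known threshold by \citet{ZSS} and \citet{HS}. The three cases above let us use it at an unknown threshold.

\bigskip
\noindent\textbf{Procedure 2.} Fix $K$ and a width $w>0$, and let $p=2\Phi(w)-1$. Let $N$ be the larger of
$$\#\{i\in\hS_K: X_i\le X_{(K)}+w\sigma_i\}\qquad\text{and}\qquad\#\{j\notin\hS_K: X_j\ge X_{(K+1)}-w\sigma_j\}.$$
If $M_K=0$, return $U=0$. Otherwise return the largest $U$ with $\P(\Bin(U,p)\le N)>\alpha-4\alpha^2$, treating $N$ as a constant.

\begin{proposition}\label{prop:crowded}
For independent Gaussians with known variances and $\alpha<1/4$, we have $\P(\ell_K>U\mid\hS_K)\le\alpha$.
\end{proposition}

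\begin{proof}
Condition on $\hS_K$, which fixes $\ell=\ell_K$. If $M_K>0$ then $U\ge N\ge1$. So for $\ell=1$ a failure requires $M_K=0$, and Lemma~\ref{lem:cell} applies.

For $\ell\ge2$, use the three cases in the proof of Theorem~\ref{thm:all}, with $k=K$ and without conditioning on $G$. In each case, Lemma~\ref{lem:basic} bounds the probability of $M_K=0$ by $(2\alpha)^\ell\le4\alpha^2$. In Cases 1 and 3, the intruders are independent and truncated below at $t=\max(b,m)<X_{(K)}$. By \eqref{eq:overshoot}, each lies within $w\sigma_i$ of $t$ with probability at least $p$, and it then enters the first count. Case 2 gives the same conclusion for the unselected members and the second count. Thus $N$ is stochastically at least $\Bin(\ell,p)$. The binomial bound therefore falls below $\ell$ with probability at most $\alpha-4\alpha^2$.
\end{proof}

Procedure 2 complements Theorem~\ref{thm:fixed}. A crowd on only one side of the cut can make $N$ arbitrarily large while $M_K=1$.

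\subsection{Correlated Observations}

Now let $X\sim\cN(\mu,\Sigma)$, where $\Sigma$ is known and $v_{ij}^2=\Var(X_i-X_j)>0$ for all $i\ne j$. A pair is resolved when $|X_i-X_j|>zv_{ij}$, and $M_K$ is again given by \eqref{eq:M}.

\begin{theorem}\label{thm:corr}
For any such $\Sigma$, any fixed $K$, any $\alpha\in(0,1)$ and any $c\ge2$,
$$\P(\ell_K>cM_K)\le\left(\frac{c+1}{c-1}\right)^2\alpha .$$
\end{theorem}

Thus $2M_K$ is a valid level-$\alpha$ bound if the pairs are tested at level $\alpha/9$, and $3M_K$ is valid at $\alpha/4$. Letting $c\to\infty$ recovers the guarantee of \citet{Sood} for pairwise tests when $\mu_K>\mu_{K+1}$.

Under correlation, moving one pair moves all the other items, and the selected set may change. We therefore replace the selection event in Lemma~\ref{lem:cell} by a weight.

\begin{lemma}\label{lem:weights}
Let $\mu_i\le\mu_j$, $D(x)=(x_i-x_j)/v_{ij}$ and $u=\Cov(X,D(X))$. Let $f,g\ge0$ be measurable functions on vectors with distinct coordinates. Suppose that whenever $f(x)>0$, we have $D(x)>z$ and $g(x-su)\ge f(x)$ for all $s\in[0,z]$ at which $g$ is defined. Then $\E f(X)\le\alpha\,\E g(X)$.
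\end{lemma}

\begin{proof}
Condition on the residual $X-uD(X)$. Then $X$ ranges over a line parametrized by $D$, whose law $\nu$ is normal with unit variance and mean at most zero. For almost every residual, only finitely many points of the line have tied coordinates, and we ignore them.

For $y>0$, let $B=\{f>y\}$ and $A=\{g>y\}$ on this line. Suppose $B$ is nonempty, and let $t=\inf B\ge z$. By assumption, $A$ contains the disjoint sets $B$ and $(t-z,t)$. By \eqref{eq:overshoot},
$$\nu(B)\le\nu\big([t,\infty)\big)\le\frac{\alpha}{1-\alpha}\,\nu\big((t-z,t)\big).$$
Hence $\nu(B)\le\alpha\nu(A)$. Integrate over $y$ and over the residual.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
Write $\ell(y)$ for the number of intruders when the data equal $y$. For an outsider $i$, let $a_i(y)$ be its rank among the outsiders, counted from the top. For a member $j$, let $b_j(y)$ be its rank among the members, counted from the bottom. With $\rho=c/(c-1)$, define
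$$g_{ij}(y)=\frac{\mathbf 1\{a_i(y)\le\rho\ell(y),\ b_j(y)\le\rho\ell(y)\}}{(\rho\ell(y))^2},$$
and let $g_{ij}(y)=0$ if $\ell(y)=0$. Then $\sum_{i,j}g_{ij}\le1$.

Consider a point $x$ with $\ell=\ell(x)>cM_K(x)$. Let $I$ be its intruders and $J$ its unselected members. By K\"onig's theorem, there is a set $C$ of $M_K(x)$ items that meets every unresolved pair across the cut. Choose $C$ by a fixed rule. Put $c_1=|C\cap(I\cup J)|$ and $c_2=|C|-c_1$, and define
$$f_{ij}(x)=\frac{\mathbf 1\{i\in I\setminus C,\ j\in J\setminus C\}}{\rho^2(\ell+c_2)^2}.$$
At all other points set $f_{ij}=0$.

We check that $f_{ij}$ and $g_{ij}$ satisfy Lemma~\ref{lem:weights}. If $f_{ij}(x)>0$, the pair $(i,j)$ is resolved, so $D(x)>z$. Let $y=x-su$ with $0\le s\le z$. By Cauchy--Schwarz, this move changes every standardized difference by at most $z$, so resolved pairs keep their order. Thus, outside $C$, every item selected at $x$ still lies above every item unselected at $x$. This has three consequences at $y$.
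\begin{itemize}
\item The set $I\setminus C$ lies above $J\setminus C$. By Lemma~\ref{lem:swap}, $\ell(y)\ge\ell-c_1$.
\item Any $\ell+c_2+1$ outsiders include an unselected item outside $C$, and any $\ell+c_2+1$ members include a selected item outside $C$. By Lemma~\ref{lem:swap}, $\ell(y)\le\ell+c_2$.
\item Every outsider above $i$ is in $I\cup C$, so $a_i(y)\le\ell+c_2$. Likewise $b_j(y)\le\ell+c_2$.
\end{itemize}
Since $\ell>c(c_1+c_2)$, we have $\ell+c_2\le\rho(\ell-c_1)\le\rho\ell(y)$. So $g_{ij}(y)\ge f_{ij}(x)$, as required. Summing the lemma over $i$ and $j$ gives $\E\sum_{i,j}f_{ij}(X)\le\alpha$.

It remains to bound this sum from below at $x$. Put $\epsilon=1/c\le1/2$ and $\gamma=c_1/\ell\le\epsilon$. Then $|I\setminus C|\,|J\setminus C|\ge\ell^2(1-\gamma)$ and $\ell+c_2\le\ell(1+\epsilon-\gamma)$. Also
$$(1-\gamma)(1+\epsilon)^2-(1+\epsilon-\gamma)^2=\gamma(1-\epsilon^2-\gamma)\ge0 .$$
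Therefore $\sum_{i,j}f_{ij}(x)\ge\rho^{-2}(1+\epsilon)^{-2}=\{(c-1)/(c+1)\}^2$, and Markov's inequality finishes the proof.
\end{proof}

\section{Power}\label{sec:power}

\subsection{Comparison with the True Number of Mistakes}

No valid procedure can routinely certify fewer mistakes than the list really contains. The next theorem shows that $M_K$ comes within constant factors of this limit, at every mean vector.

\begin{theorem}\label{thm:power}
Let $X\sim\cN(\mu,\Sigma)$ with $\Sigma$ as in Theorem~\ref{thm:corr}. Let $X'\sim\cN(\mu,\lambda^2\Sigma)$ with $0<\lambda\le1/(1+2z)$. Compute $\ell_K$ from $X$, and compute $M_K'$ from $X'$ using its own standard errors. For any fixed set $\mathcal K$ of list lengths, any $r\ge0$ and any $\beta\le0.1$,
$$\P\Big(\max_{K\in\mathcal K}\ell_K\le r\Big)\ge1-\beta\quad\Longrightarrow\quad\P\Big(\max_{K\in\mathcal K}M'_K\le14r\Big)\ge1-\beta .$$
\end{theorem}

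\begin{proof}
Couple the two experiments by $X'=\mu+\lambda(X-\mu)$, and fix $K\in\mathcal K$. Call the intruders and the unselected members \emph{misplaced}. For a member $j$ and an outsider $i$, write $(X_j-X_i)/v_{ij}=\theta+\zeta$, where $\theta\ge0$ and $\zeta$ is standard normal. Call the pair \emph{close} if $\theta<1/2$, and \emph{inverted} if the outsider lies above the member.

An inverted pair contains a misplaced item, so at most $2\ell_K$ disjoint pairs are inverted in $X$. A pair inverted in $X'$ is also inverted in $X$. By Lemma~\ref{lem:swap}, $X'$ therefore has at most $\ell_K$ intruders.

Let $n$ be the largest number of disjoint close pairs, and fix such a collection. Each of its pairs is inverted in $X$ with probability at least $\Phi(-1/2)>0.3$. The number inverted is at most $n$, and it is at most $2r$ with probability at least $1-\beta$. Taking expectations gives $0.3n\le2r+\beta n$, so $n\le10r$.

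Now take $M_K'$ disjoint unresolved pairs across the cut of $X'$. At most $2\ell_K$ of them contain an item misplaced in $X'$. The rest consist of a selected member and an unselected outsider, and at most $10r$ of those are close. Each remaining pair has $\theta\ge1/2$ and $\theta+\lambda\zeta\le\lambda z$, which gives
$$\theta+\zeta\le z-\theta(1/\lambda-1)\le z-2z\theta\le0 .$$
Such a pair is almost surely inverted in $X$, so there are at most $2\ell_K$ of them. Hence $M_K'\le4\ell_K+10r$ for every $K\in\mathcal K$.
\end{proof}

For an interpretation, take independent data with known variances and $\alpha=0.05$. Suppose that some valid 95\% bound, even one designed for this particular $\mu$, certifies at most $r$ mistakes with probability $0.95$. Then $\P(\ell_K\le r)\ge0.9$. With 25 times the sample size, Theorem~\ref{thm:fixed} certifies at most $28r$ mistakes with probability at least $0.9$. These constants are crude, but they do not depend on $d$, $K$, the means or the variances.

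The case $r=0$ addresses the power question of \citet{GFH}: verifying the top-$K$ set needs only a constant multiple of the sample size needed to select it correctly. Taking $\mathcal K=\{1,\ldots,K\}$ compares the bound of Theorem~\ref{thm:all} with $\max_{k\le K}\ell_k$ in the same way.

\subsection{Comparison with Simultaneous Inference}

Let all variances equal one, and let $Q_d$ be the upper $\alpha$ quantile of the range of $d$ standard normals. Tukey's method orders every pair that differs by more than $Q_d$. The largest number of mistakes compatible with those orderings is the largest $s$ with
$$X_{(K+1-s)}-X_{(K+s)}\le Q_d .$$

Take $\mu_j=-j\delta$ for a fixed $\delta>0$, let $K=\lfloor d/2\rfloor$, and let $d\to\infty$. Since $\min_{j\le k}X_j\le X_{(k)}\le\max_{j\ge k}X_j$, a union bound shows that $X_{(k)}-\mu_k$ is tight, uniformly in $k$ and $d$. As $Q_d\sim2\sqrt{2\log d}$, Tukey's bound grows like $\sqrt{2\log d}/\delta$. In contrast, the expected number of inverted member--outsider pairs stays bounded at any fixed noise level. By Theorem~\ref{thm:power}, $2M_K$ is then bounded in probability. The gain is thus unbounded.

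This growth is slow, however, so constants matter at realistic sizes. Suppose the observations near the cut are evenly spaced with a small gap $\Delta$, and let $\alpha=0.05$. To leading order, Tukey's bound is $Q_d/(2\Delta)$, which is about $3.0/\Delta$ at $d=100$. Theorem~\ref{thm:fixed} gives $5.5/\Delta$, which is worse. Procedure 2 with $p=1/2$ gives $1.35/\Delta$ for every $d$, and is the one to use in this regime.

\section{Discussion}

Rank verification is known to need no multiplicity correction when it certifies a perfect list. For Gaussian data, we have shown that the same is true of bounds on the number of mistakes. Under independence and for $\alpha\le0.05$, the fixed-$K$ bound comes at no cost. A bound for all $K$ costs a factor of two, a running maximum, and $10\alpha^2$ in error probability. Both hold in finite samples when the variances are estimated from normal data.

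The bounds count mistakes without identifying them. We do not claim that the constants 2 and 4 are the best possible, and the restriction $\alpha\le0.05$ comes from elementary tail estimates that could likely be refined. It would be useful to have one procedure that attains both the guarantee of Theorem~\ref{thm:power} and the constant of Procedure 2, without splitting the level. We have also not treated an unknown covariance matrix or non-Gaussian errors.

\appendix

\section{Tail Bounds for Theorem \ref{thm:fixed}}\label{apx:tails}

Let $F$ be a sum of independent indicators with probabilities at most $p_1,p_2,\ldots$. By a union bound, $\P(F\ge n)$ is at most the coefficient of $x^n$ in $\prod_k(1+p_kx)$. That coefficient is at most $(\sum_kp_k)^n/n!$. In both cases of the proof we may use the polynomial
$$(1+2\alpha x)^q(1+\alpha x)^e,\qquad q\ge2,\quad e\le q-1 .$$
Put $n=\lfloor q/2\rfloor+1$, so that $q\le2n-1$, and recall that $\alpha\le1/20$.

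\begin{itemize}
\item For $q=2$, the coefficient of $x^2$ is at most $8\alpha^2\le\alpha$.
\item For $q=3$ and $e\le1$, it is at most $18\alpha^2\le\alpha$.
\item For $q=3$, $e=2$ and $\tau>m$, all five probabilities are at most $\alpha$, so $\P(F\ge2)\le10\alpha^2\le\alpha$.
\item For $q=3$, $e=2$ and $\tau=m$, the main text uses the coefficient of $x^3$, which is $(8+24+6)\alpha^3=38\alpha^3$.
\item For $q\in\{4,5\}$, the coefficient of $x^3$ is at most $(80+160+60+4)\alpha^3=304\alpha^3\le\alpha$.
\item For $q\ge6$, we have $n\ge4$ and $\sum_kp_k\le(6n-4)\alpha$. So $\P(F\ge n)\le\alpha A_n$, where $A_n=(6n-4)^n20^{1-n}/n!$. Here $A_4=20/24$, and for $n\ge4$,
$$\frac{A_{n+1}}{A_n}=\frac{6n+2}{20(n+1)}\Big(1+\frac{6}{6n-4}\Big)^n\le0.3\exp(1.2)<1 .$$
\end{itemize}

\section{Three Counterexamples}\label{apx:examples}

All variances are known in these examples, and $\alpha$ is fixed.

\paragraph{The bound $\ell_K\le M_K$ is invalid.} Let all means be zero. Take $K$ members with standard deviation $1/K$, and $3K$ outsiders with standard deviation 1. As $K\to\infty$, $X_{(K+1)}\to\Phi^{-1}(2/3)>0$ and $X_{(1)}\to\infty$ in probability. With probability tending to one, every selected item is an intruder and the winner is resolved against every unselected item. Then $M_K<K=\ell_K$.

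\paragraph{Theorem \ref{thm:all} needs the running maximum.} Take many pairs of items with equal means within each pair, and place the pairs far apart. Each pair is resolved in the wrong order with probability $\alpha/2$, independently. With probability close to one, some $K$ has $\ell_K=1$ and $M_K=0$.

\paragraph{Theorem \ref{thm:all} fails under general correlation.} Fix an even $n$. Form a block of $2n$ items,
$$Y_k=k,\qquad Y_k'=k+\tfrac12+\frac{Z}{4z},\qquad k=1,\ldots,n,$$
where $Z$ is a single standard normal. Items from the same sequence are resolved, and an unresolved pair $(Y_k,Y'_l)$ differs by at most $1/4$. Two disjoint unresolved pairs across one cut would put two of the $Y_k$ within $1/2$ of each other. So every cut has $M_K\le1$. If $Z>4zn$, all the $Y_k'$ lie above all the $Y_k$, and the middle cut of the block has $n/2$ intruders.

Take enough independent blocks that this happens in one of them with probability close to one, and place the blocks far apart. Add sufficiently small independent noise to each item to make $\Sigma$ nonsingular. With probability close to one, $\max_K M_K\le1$ while $\max_K\ell_K\ge n/2$. Since $n$ is arbitrary, no constant in place of 4 restores the theorem.

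\end{document}
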